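# The Limits of Node Merging for Bethe Approximations of the Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bethe approximation of the permanent can be refined by merging nodes and parallel edges of its normal factor graph (NFG), at the price of more complex function nodes. Every such refinement is a Bethe approximation on a cluster graph. We show that, in the worst case, cluster graphs gain almost nothing until their complexity is exponential. For every $\delta\in(0,1)$ we construct arbitrarily large sparse nonnegative $n\times n$ matrices $\Theta$ with unit diagonal and exponentially large permanent. On these matrices, every cluster graph with at most $2^{-20}\delta^3n$ variables per cluster returns at most $\operatorname{perm}(\Theta)^\delta$. The proof uses a two-sided estimate, valid for sufficiently diagonally dominant matrices, of the error in terms of the cycles that a cluster graph fails to contract. For a diagonally dominant matrix on the grid of dimension $d\ge2$, we also show that the least error per row with $k$ variables per cluster has order $k^{-2/(d-1)}$, provided $9d\le k\le n^{1-1/d}/(4d)$.

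## I. INTRODUCTION

Let $\Theta=(\theta_{ij})$ be a nonnegative $n\times n$ matrix whose permanent

$$\operatorname{perm}(\Theta)=\sum_{\sigma\in S_n}\prod_{i=1}^n\theta_{i\sigma(i)}$$

is positive. This number is the partition sum of an NFG $N_{\rm B}(\Theta)$ with one function node per row and one per column. The Bethe approximation on that NFG, $\operatorname{perm}_{\rm B}(\Theta)$, is efficiently computable [1]. It lies between $2^{-n/2}\operatorname{perm}(\Theta)$ and $\operatorname{perm}(\Theta)$ [2], [3].

Vatedka and Vontobel [4] proposed to reduce the error by changing the NFG. After reordering $\Theta$, they merge row $i$ with column $i$ and combine the resulting parallel edges. This gives an NFG $N_{\rm MB}(\Theta)$ with fewer cycles. They describe it as one point on a trade-off: larger regions should be more accurate, but their cost grows exponentially.

Other methods have since lowered the deterministic polynomial-time approximation factor, first to $(\sqrt2-\varepsilon)^n$ [5], [6], and then to $(1+\varepsilon)^n$ [7] and $e^{o(n)}$ [8]. It is natural to ask whether merging more nodes can do the same. We show that it cannot.

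We work with *cluster graphs*, also called junction graphs or join graphs [9], [10]. They include every NFG obtained from $N_{\rm B}(\Theta)$ by merging nodes and parallel edges, and they also allow overlapping clusters. The *width* of a cluster graph $J$ is the largest number of binary variables in a cluster. We write $\operatorname{perm}_J(\Theta)$ for its Bethe approximation and put

$$\eta_J(\Theta):=\frac1n\log_2\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}.$$

The special cases $\eta_{\rm B}$ and $\eta_{\rm MB}$ are the quantities studied in [4]. Our results are as follows.

- **The error is governed by uncontracted cycles (Theorem 1).** Suppose that in each row the off-diagonal entries sum to at most one fifth of the diagonal entry. Then $n\eta_J$ is bounded above and below by weighted counts of the cycles of $\Theta$ that are not contractible in $J$.
- **Merging can be useless up to linear width (Theorem 2).** For every $\delta\in(0,1)$ there is an explicit infinite family of sparse matrices on which $\eta_{\rm B}$ is bounded away from zero and
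$$\eta_J\ge(1-\delta)\,\eta_{\rm B}\quad\text{for every $J$ of width at most }2^{-20}\delta^3n.$$
- **The trade-off on grids (Theorem 3).** Let $\Theta$ be the identity plus $1/(10d)$ times the adjacency matrix of a cubic grid of fixed dimension $d\ge2$. For $9d\le k\le n^{1-1/d}/(4d)$, the least $\eta_J$ at width $k$ has order $k^{-2/(d-1)}$.

Theorem 2 is the main result. It needs no complexity assumption. It allows $J$ to depend arbitrarily on $\Theta$, and it survives any reordering or rescaling of rows and columns. The linear order of the width is optimal, since a single cluster of $O_\delta(n)$ variables is exact on these matrices. The matrices are easy for other methods, as they are diagonally dominant [11].

The theorem has two limitations. It does not cover general region graphs with more than two levels [12]. Also, its lower bound on $\eta_J$ is a small constant, so it does not determine the worst-case value of $\eta_{\rm MB}$.

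The closest earlier results concern $N_{\rm B}(\Theta)$ itself. They include loop and double-cover analyses [13], [14], exponential error on bounded-degree vertex-transitive graphs with short cycles [15], and sharp girth-dependent bounds [16]. The extremal examples in [3], [16] are disjoint cycles, which clusters of bounded size handle exactly. Large treewidth alone is no obstruction either, since expanders of growing girth have $\eta_{\rm B}\to0$ [16]. We know of no earlier lower bound of this kind for all cluster graphs.

Several of our tools come from elsewhere. Towers of double covers were applied to matchings by Csikvári [17] and Lelarge [18]. Deducing locality from the location of zeros follows [19]. The link between decompositions over a graph and tree-decompositions of a cover is developed in [20]. Our hard matrices come from the square complexes of [21], [22]. The obstruction they carry is related to topological overlap [23] and to the non-treeability of products [24].

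Section II sets up cluster graphs and their covers. Sections III, IV and V prove the three theorems.

## II. CLUSTER GRAPHS AND ESSENTIAL CYCLES

### A. The approximation

There is a binary variable $x_{ij}$ for each nonzero entry of $\Theta$. A *cluster graph* for $\Theta$ is a finite loopless multigraph $J$ with a set of variables $C_a$ at each node $a$, and a *separator* $S_e\subseteq C_a\cap C_{a'}$ on each edge $e=aa'$. Two conditions are imposed.

1. Each row and each column is assigned a *home* node whose cluster contains all of its variables.
2. The nodes and edges that contain $x_{ij}$ form a tree $T_{ij}$.

The width of $J$ is $\max_a|C_a|$.

A belief $b_a$ is a distribution on those assignments of $C_a$ that have exactly one 1 in each row and column whose home is $a$. The beliefs at the two ends of an edge $e$ must have the same marginal $b_e$ on $S_e$. With $H$ denoting entropy in nats, define

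$$F_J(b):=-\sum_{i,j}b(x_{ij}=1)\ln\theta_{ij}-\sum_aH(b_a)+\sum_eH(b_e),$$

$$\operatorname{perm}_J(\Theta):=\exp\Big(-\min_bF_J(b)\Big).$$

This is the Bethe approximation of an NFG on $J$ with partition sum $\operatorname{perm}(\Theta)$. Edge $e$ carries the variables in $S_e$, and variables that belong to only one cluster sit on half-edges. Node $a$ enforces consistency and its row and column constraints, and it carries the weights of its rows.

Scaling a row or column multiplies $\operatorname{perm}$ and $\operatorname{perm}_J$ by the same factor. Reordering rows or columns only relabels the cluster graphs. Edges with empty separators do not affect $F_J$, so we take $J$ to be connected.

### B. Essential cycles

For $0<\kappa<1$, call $\Theta$ *$\kappa$-dominant* if $\theta_{ii}>0$ and $\sum_{j\ne i}\theta_{ij}\le\kappa\theta_{ii}$ for all $i$. We always scale such a matrix to the form $\Theta=I+A$, where $A$ has zero diagonal and row sums at most $\kappa$. Beliefs concentrated on the identity permutation then give

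$$\operatorname{perm}_J(\Theta)\ge1.\tag{1}$$

Let $G$ be the digraph on $[n]$ with an arc $i\to j$ whenever $A_{ij}>0$. Walks in $G$ are directed, and cycles are directed and simple. Neighbors, distances and connectivity ignore directions. A walk $W$ has length $|W|$ and weight $w(W)$, the product of the entries $A_{ij}$ along it. Thus $\operatorname{perm}(\Theta)$ is the total weight of all families of vertex-disjoint cycles.

To the arc $i\to j$ we associate a walk $\gamma_{ij}$ in $J$. It follows $T_{ij}$ from the home of row $i$ to the home of column $j$, and then follows $T_{jj}$ to the home of row $j$. By concatenation, each closed walk of $G$ has a closed image in $J$.

A closed walk of $G$ is *contractible* if its image reduces to a trivial walk by cancelling immediate reversals of edges. Otherwise it is *essential*. This does not depend on its starting point.

For $N_{\rm B}(\Theta)$, the graph $J$ is the bipartite support graph, and all cycles are essential. For $N_{\rm MB}(\Theta)$, row $i$ and column $i$ share a home, and a cluster $\{x_{ij},x_{ji}\}$ lies between the homes of $i$ and $j$. The essential cycles are then those of length at least three.

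### C. Covers

Let $J'$ be a graph cover of $J$. Define a digraph $G'$ on the pairs $(i,a')$, where $a'$ lies over the home of row $i$. For each arc $i\to j$, it has an arc of weight $A_{ij}$ from $(i,a')$ to $(j,a'')$, where $a''$ is the end of the lift of $\gamma_{ij}$ that starts at $a'$. Then $G'$ covers $G$. Its weight matrix $A'$ has zero diagonal and row sums at most $\kappa$.

If $J'$ has finite degree $M$, the covering NFG has partition sum $\operatorname{perm}(I+A')$. Indeed, $T_{ij}$ lifts to $M$ disjoint trees. Each carries one copy of $x_{ij}$ and joins a copy of row $i$ to a copy of column $j$. We obtain $I+A'$ by giving the same index to the row and column joined by a copy of a diagonal variable.

Let $\hat J$ be the universal cover of $J$, which is a tree, and let $\hat G$ be the associated digraph. Contractible closed walks of $G$ lift to closed walks of $\hat G$.

**Lemma 1.** *Suppose $J$ has width at most $k$. For every finite multiset $U$ of vertices of $\hat G$, one can delete at most $k$ vertices so that each remaining component contains at most half of $U$.*

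*Proof.* For a vertex $v$ of $\hat G$, let $T_v\subseteq\hat J$ be the union of the trees of the variables in column $v$. These trees share the home of that column, so $T_v$ is a subtree. Through the diagonal variable, it also contains the home of row $v$. Hence, if $u\to v$ is an arc, both $T_u$ and $T_v$ contain the home of row $u$. Each node of $\hat J$ lies in at most $k$ of the subtrees $T_v$.

Mark one node of $T_u$ for each $u\in U$. There is a node $a$ such that every component of $\hat J-a$ has at most half of the marks. Delete all $v$ with $a\in T_v$. The subtrees belonging to any remaining component of $\hat G$ lie in a single component of $\hat J-a$. ∎

## III. THE ERROR FOR DIAGONALLY DOMINANT MATRICES

**Theorem 1.** *Let $\Theta$ be nonnegative and $\kappa$-dominant with $\kappa<1$. Let $J$ be any cluster graph for $\Theta$, and let $\mathcal E$ be the set of essential cycles. Then*

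$$\ln\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}\ \ge\ \sum_{C\in\mathcal E}(1+\kappa^2)^{-4|C|}\,w(C).\tag{2}$$

*If $\kappa\le1/5$, then also*

$$\ln\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}\ \le\ \sum_{C\in\mathcal E}4^{|C|}\,w(C).\tag{3}$$

For example, as $\kappa\to0$ we get $\eta_{\rm B}=O(\kappa^2)$ and $\eta_{\rm MB}=O(\kappa^3)$, uniformly in $n$. This is consistent with the experiments on diagonally dominant matrices in [4].

### A. Reduction to double covers

Fix a tower $J=J_0,J_1,J_2,\dots$, in which each graph is a double cover of the previous one and the girth tends to infinity. Such a tower exists by a standard argument [17]. A random double cover has, on average, as many cycles of the current shortest length as its base, while the trivial cover has twice as many. Some double cover therefore has fewer, and none has shorter cycles.

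Let $G_t$ and $A_t$ correspond to $J_t$, and put

$$f_t:=2^{-t}\ln\operatorname{perm}(I+A_t).$$

**Lemma 2.** *If $\kappa<1$, then $f_t\to\ln\operatorname{perm}_J(\Theta)$.*

*Proof.* We use two published results.

- For a finite NFG with finite alphabets and nonnegative local functions, the Bethe partition sum equals $\limsup_M\langle Z\rangle_M^{1/M}$. Here $\langle Z\rangle_M$ is the mean partition sum of the $M$-cover defined by independent uniform permutations on the edges [25, Thm. 33].
- If a complex matrix $B$ satisfies $\sum_j|B_{ij}|<1$ for all $i$, then $\operatorname{perm}(I+B)\ne0$ [11].

Consider an $M$-cover. The polynomial $\operatorname{perm}(I+zA')$ has degree at most $nM$, constant term 1, and no zeros in $|z|<1/\kappa$. Factoring it gives, in this disc,

$$\ln\operatorname{perm}(I+zA')=\sum_{\ell\ge1}c_\ell z^\ell,\qquad |c_\ell|\le nM\kappa^\ell.\tag{4}$$

Each $c_\ell$ is a homogeneous polynomial of degree $\ell$ in the entries of $A'$. The coefficient of a monomial depends only on the multigraph formed by its arcs. It vanishes unless that multigraph is connected, because the permanent is multiplicative over components.

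Share each monomial equally among its vertices. This writes $c_\ell$ as a sum over the vertices of $G'$ of bounded terms, each determined by a ball of radius $\ell$. If a sufficiently large ball around $a'$ in $J'$ is a tree, the term at $(i,a')$ equals the corresponding term in $\hat G$, which depends only on $i$.

Together with (4), this shows that $f_t$ converges to a limit $f$. It also shows that for every $\varepsilon>0$ there are $r$ and $\xi>0$ such that

$$\big|M^{-1}\ln\operatorname{perm}(I+A')-f\big|\le\varepsilon\tag{5}$$

whenever at most $\xi M$ nodes of $J'$ lie on cycles of length at most $r$.

It remains to bound the contribution of the other covers. Their degrees are bounded, so each contains $j=\lceil\xi'M\rceil$ disjoint cycles of length at most $r$. Here $\xi'>0$ is independent of $M$ and small enough that $rj\le M/2$ for large $M$. There are $e^{O(M)}$ choices for the set of starting nodes and for the projections of these cycles to $J$.

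For a fixed choice, reveal the lifts edge by edge. The last edge of each cycle must be new and must reach a prescribed node, which has conditional probability at most $2/M$. These covers therefore have total probability at most $e^{O(M)}(2/M)^{\xi'M}$. Since $1\le\operatorname{perm}(I+A')\le2^{nM}$, their contribution to the mean is negligible. Now (5) gives $\ln\operatorname{perm}_J(\Theta)=f$. ∎

### B. The effect of one double cover

A double cover of a digraph is specified by a sign $s(e)\in\mathbb Z_2$ on each arc. Write $A^s$ for its weight matrix. A closed walk is *odd* if its signs sum to 1, and *even* otherwise.

**Lemma 3.** *Let $A\ge0$ have zero diagonal and row sums at most $\kappa<1$. Put*

$$\Lambda:=2\ln\operatorname{perm}(I+A)-\ln\operatorname{perm}(I+A^s).$$

*Then*

$$\Lambda\ge2\sum_{C\text{ odd}}(1+\kappa^2)^{-4|C|}w(C).$$

*If $\kappa\le1/5$, then also $\Lambda\le\sum_{C\text{ odd}}2.54^{|C|}w(C)$.*

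*Proof.* Let $Z=\operatorname{perm}(I+A)$. For a vertex set $U$, let $Z^s(U)$ be the principal subpermanent of $I+A^s$ on both copies of $U$. Write $Z^s=Z^s([n])$.

View permutations as perfect matchings between rows and columns, and give diagonal entries the sign 0. The union of two permutations consists of double edges and alternating cycles. We use the identity behind [17, Lemma 4.2]:

$$Z^s(U)=\sum_{\substack{\sigma,\tau\text{ permutations of }U\\ \text{with no odd alternating cycle}}}w(\sigma)w(\tau).\tag{6}$$

To verify it, project a perfect matching of the cover to a union of double edges and cycles. A double edge arises in one way, an even cycle in two ways, and an odd cycle in none. In a pair $(\sigma,\tau)$, a double edge arises in one way and every cycle in two.

*Lower bound.* Suppose cycles have nonnegative weights whose sum through each vertex is at most $\beta$. Let $\Xi(U)$ be the total weight of the families of disjoint cycles in $U$. Expanding at a vertex $v\in U$ gives

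$$\Xi(U-v)\le\Xi(U)\le(1+\beta)\,\Xi(U-v).\tag{7}$$

For the weights given by $A$ or $A^s$, we may take $\beta=\kappa^2$. Indeed, $A/\kappa$ is substochastic, its first-return probabilities sum to at most 1, and every cycle has length at least two.

Take a family $\mathcal C$ of disjoint odd cycles of $G$. Place each in either $\sigma$ or $\tau$, and let the other permutation fix its vertices. On the remaining vertices, choose a pair counted by (6). The resulting pairs are all different, because their odd alternating cycles determine $\mathcal C$. By (7),

$$\frac{Z^2}{Z^s}\ge\sum_{\mathcal C}\prod_{C\in\mathcal C}u(C),\qquad u(C):=2w(C)(1+\kappa^2)^{-2|C|}.$$

Let $\Xi_z$ use the weights $zu(C)$ on odd cycles, where $0\le z\le1$. Applying (7) with $\beta=2\kappa^2$ gives

$$\frac{d}{dz}\ln\Xi_z([n])=\sum_{C\text{ odd}}u(C)\frac{\Xi_z([n]\setminus C)}{\Xi_z([n])}\ge\sum_{C\text{ odd}}u(C)(1+2\kappa^2)^{-|C|}.$$

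Integrating and using $1+2\kappa^2\le(1+\kappa^2)^2$ proves the lower bound.

*Upper bound.* Draw the non-loop arcs of $\sigma$ and $\tau$ in two colors. Call a connected component of this colored multigraph *bad* if it accounts for an odd alternating cycle. Sum first over the bad components, and use (6) and $Z^s(U)\le Z^s$. This gives

$$Z^2\le Z^s\prod_{P\text{ bad}}(1+w(P)),\qquad\text{so}\qquad\Lambda\le\sum_{P\text{ bad}}w(P).$$

In a component $P$, every vertex has equal in- and out-degree, so $P$ is strongly connected. If all its directed cycles were even, its signs would be differences of a function on its vertices. Its alternating cycles would then be even too. Hence a bad $P$ contains an odd directed cycle $C$.

After the arcs of $C$ are removed, each nontrivial component has an Euler tour based at a vertex of $C$. Thus $P$ is determined by $C$, one possibly trivial closed walk at each vertex of $C$, and a coloring of the arcs. For $z\kappa<1$, the closed walks at any vertex satisfy

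$$\sum_Wz^{|W|}w(W)\le1+\frac{(z\kappa)^2}{1-z\kappa}.\tag{8}$$

For $z=2$ and $\kappa\le1/5$, this is less than $1.27$. The bad components containing $C$ therefore have total weight at most $(2\cdot1.27)^{|C|}w(C)$. ∎

### C. Proof of Theorem 1

Choose one representative of each closed walk of $G$ up to rotation. For such a walk $W$, let $p_t(W)$ be the fraction of its $2^t$ lifts to $G_t$ that are closed. Then $p_0(W)=1$. If $W$ is contractible, $p_t(W)=1$ for all $t$. If $W$ is essential, $p_t(W)=0$ once the girth of $J_t$ exceeds the length of the image of $W$.

With respect to the double cover $G_{t+1}\to G_t$, exactly $2^t(p_t(W)-p_{t+1}(W))$ lifts of $W$ are closed and odd. The closed lifts of the cycles of $G$ are distinct cycles of $G_t$. Lemma 3, applied to $A_t$, gives

$$f_t-f_{t+1}\ge\sum_C\big(p_t(C)-p_{t+1}(C)\big)(1+\kappa^2)^{-4|C|}w(C).$$

Summing over $t$ and applying Lemma 2 proves (2).

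Conversely, every odd cycle of $G_t$ is a lift of some representative $W$. The same summation, with the upper bound of Lemma 3, gives

$$\ln\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}\le\sum_{W\text{ essential}}2.54^{|W|}w(W).$$

Follow an essential $W$ and erase cycles as they form. At least one erased cycle $C$ is essential, and its arcs occur in $W$ in their cyclic order. Up to rotation, $W$ is therefore $C$ with a closed walk inserted at each vertex. For $z=2.54$, the right side of (8) is less than $1.53$. Since $2.54\cdot1.53<4$, we obtain (3). ∎

## IV. MATRICES THAT RESIST MERGING

**Theorem 2.** *For every $\delta\in(0,1)$ there are an integer $D$ and an explicit infinite family of nonnegative $n\times n$ matrices $\Theta$ with the following properties.*

1. *The diagonal entries are 1. Each row and each column has exactly $D$ other nonzero entries, all equal to $D^{-2}$.*
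2. *$\ln\operatorname{perm}(\Theta)\ge n/(8D^6)$.*
3. *Every cluster graph $J$ of width at most $2^{-20}\delta^3n$ satisfies*
$$1\le\operatorname{perm}_J(\Theta)\le\operatorname{perm}(\Theta)^\delta.$$

*In particular, every such $J$ has $\eta_J(\Theta)\ge(1-\delta)\eta_{\rm B}(\Theta)$ and $\eta_J(\Theta)\ge(1-\delta)/(8D^6)$.*

We will find digraphs in which a narrow cluster graph can contract only a small fraction of the shortest cycles. The reason is that any sizable fraction of these cycles would make part of $\hat G$ too well connected for Lemma 1 to hold.

### A. Most squares are essential

**Proposition 1.** *Let $0<\rho\le1$ and $\alpha=\rho^2/4$. Let $G$ be an $n$-vertex digraph without loops, parallel arcs or 2-cycles, in which all in- and out-degrees equal $D$. Suppose that:*

- *(S1) There is a family of 4-cycles, called squares, such that every directed path of two arcs lies in exactly one square.*
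- *(S2) Every set $U$ of at most $n_0$ vertices spans at most $\alpha D|U|/2$ arcs.*

*Let $J$ be a cluster graph of width $k\le\rho n_0/4$ for a matrix $I+A$ with digraph $G$. Then at most a fraction $8\rho$ of the squares are contractible.*

*Proof.* There are $nD^2/4$ squares. Suppose that more than $2\rho nD^2$ are contractible.

*Step 1: Select a robust family of squares.* For a family $\mathcal Q$ of squares, define the *link* at a vertex $v$ as follows. Its vertices are the arcs at $v$ that are used by $\mathcal Q$. Each square of $\mathcal Q$ through $v$ gives an edge between its incoming and its outgoing arc. The link is a simple bipartite graph with at most $D$ vertices on each side.

Call a component of a link *fragile* if it can be disconnected by deleting at most $\alpha D$ vertices and then a set of edges of maximum degree at most $\alpha D$.

Start with all contractible squares and apply the following rules for as long as possible, giving priority to the first.

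- (R1) If an arc lies in at least one but fewer than $\rho D$ squares of $\mathcal Q$, discard those squares.
- (R2) If a link component is fragile, choose a deletion that disconnects it. Discard the squares corresponding to the deleted edges and to the edges at the deleted vertices.

Rule (R1) is applied at most once per arc, so it discards at most $\rho nD^2$ squares in total. One application of (R2) discards at most $2\alpha D^2$ squares.

To count the applications of (R2) at $v$, partition the $D$ incoming arcs by link component, with unused arcs as singletons. Consider

$$\Phi_v:=\sum_{\text{parts }P}\max\Big\{0,\frac{2|P|}{\rho D}-1\Big\}.$$

Initially $\Phi_v\le2/\rho$. Discarding squares only refines the partition, which cannot increase $\Phi_v$.

Just before (R2) is applied, all link degrees are at least $\rho D$. Just after an application at $v$, the undeleted vertices of the fragile component have degree at least $(\rho-2\alpha)D\ge\rho D/2$. One part has thus been split, and at least two of the new parts have size at least $\rho D/2$. This lowers $\Phi_v$ by at least 1.

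Hence (R2) discards at most $n(2/\rho)(2\alpha D^2)=\rho nD^2$ squares in total, and the final family $\mathcal Q$ is nonempty. Its links have minimum degree at least $\rho D$, so each has at most $1/\rho$ components. None of these components is fragile.

*Step 2: Lift and split the vertices.* Form a digraph on the pairs $(\hat v,K)$, where $\hat v\in\hat G$ lies over $v$ and $K$ is a component of the link at $v$. Keep every lift of an arc used by $\mathcal Q$. At each end, attach it to the component $K$ that contains that arc. Let $Y$ be one connected component of this digraph.

The arcs at $(\hat v,K)$ correspond bijectively to the vertices of $K$, and they lead to distinct neighbors. Each edge of $K$ gives a 4-cycle in $Y$ through $(\hat v,K)$. This is because the square is contractible and its consecutive arcs lie in a common link component.

The digraph $Y$ also satisfies (S2). To see this, take a set $U$ of at most $n_0$ vertices of $Y$, and let $\mu(v)$ count those over $v$. The arcs over a fixed arc $u\to v$ form a matching. So the number of arcs spanned by $U$ is at most

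$$\sum_{u\to v}\min\{\mu(u),\mu(v)\}\le\sum_{j\ge1}\frac{\alpha D}{2}\,\big|\{v:\mu(v)\ge j\}\big|=\frac{\alpha D}{2}|U|,$$

where we applied (S2) in $G$ to each level set of $\mu$. Every out-degree in $Y$ is at least $\rho D>\alpha D/2$. Therefore $Y$ has more than $n_0$ vertices, possibly infinitely many.

*Step 3: Small closed sets do not disconnect $Y$.* Call a vertex set $R$ *closed* if each vertex outside $R$ has at most $\alpha D$ neighbors in $R$. We claim that $Y-R$ is connected whenever $R$ is closed and $|R|\le n_0$.

We use induction on $|R|$; the empty case is clear. By (S2), some $y=(\hat v,K)\in R$ has at most $\alpha D$ neighbors in $R$. Then $R\setminus\{y\}$ is closed, so its complement is connected. It suffices to show that all neighbors of $y$ outside $R$ lie in one component of $Y-R$.

Delete from $K$ the at most $\alpha D$ vertices that represent neighbors of $y$ in $R$. Each remaining edge represents a square $u\to y\to u'\to z\to u$ with $u,u'\notin R$. Delete this edge if $z\in R$.

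By (S1), the squares with a fixed $u$ have distinct vertices $z$, all adjacent to $u$. Since $R$ is closed, at most $\alpha D$ of these lie in $R$. The same holds for a fixed $u'$. The deleted edges thus have maximum degree at most $\alpha D$.

As $K$ is not fragile, what remains of it is connected. Each remaining edge supplies a path $u,z,u'$ in $Y-R$. This proves the claim.

*Step 4: Apply Lemma 1.* Put $h=\lfloor k/\rho\rfloor$, so that $4h\le n_0$. Choose a set $U$ of $4h+1$ vertices of $Y$, and apply Lemma 1 to its image in $\hat G$, with multiplicities. The deleted vertices have a preimage $R_0$ in $Y$ with $|R_0|\le h$. Each component of $Y-R_0$ contains at most $2h$ vertices of $U$. In particular, $R_0$ is nonempty.

Starting from $R_0$, repeatedly add any vertex that has more than $\alpha D$ neighbors in the current set. After $|R_0|$ additions, a set of $2|R_0|\le n_0$ vertices would span more than $\alpha D|R_0|$ arcs, contrary to (S2). The process therefore stops at a closed set $R\supseteq R_0$ with $|R|\le2h$.

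By Step 3, $Y-R$ is connected. It contains at least $2h+1$ vertices of $U$, a contradiction. ∎

### B. Proof of Theorem 2

Set $\rho=\delta/16$ and $\lambda=\rho^2/16$. Fix a prime $p\equiv1\pmod4$ with $2\sqrt p\le\lambda(p+1)$, and put $D=p+1$. Note that $D\ge1/\lambda=4096/\delta^2$.

By [26], for every prime $q\equiv1\pmod{4p}$, the group $\Gamma=\mathrm{PSL}_2(q)$ has an explicit symmetric generating set $S$ of size $D$ whose Cayley graph is Ramanujan and nonbipartite. That is, apart from the simple eigenvalue $D$, all its eigenvalues have absolute value at most $2\sqrt p\le\lambda D$. Inversion identifies the left and right Cayley graphs, so this holds for both.

Let $G$ have vertex set $\Gamma\times\mathbb Z_4$, so that $n=4|\Gamma|$. Its arcs are those of the squares

$$(g,0)\to(ag,1)\to(agb,2)\to(gb,3)\to(g,0),\qquad g\in\Gamma,\ a,b\in S.$$

All in- and out-degrees equal $D$. Any two consecutive arcs determine a unique triple $(g,a,b)$, which gives (S1).

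For (S2), let $|U|\le n_0:=\lambda|\Gamma|$, and let $u_i$ be the number of vertices of $U$ in layer $i$. By the expander mixing lemma, the number of arcs spanned by $U$ is at most

$$\sum_{i\in\mathbb Z_4}\Big(\frac{Du_iu_{i+1}}{|\Gamma|}+\lambda D\sqrt{u_iu_{i+1}}\Big)\le2\lambda D|U|=\frac{\alpha D}{2}|U|.$$

Since $\rho n_0/4=2^{-20}\delta^3n$, Proposition 1 applies to every $J$ in the theorem. At least a fraction $1-\delta/2$ of the squares are essential.

Give every arc the weight $D^{-2}$, and let $\Theta=I+A$. Then $\kappa=1/D$, and the squares have total weight

$$\omega:=\frac{nD^2}{4}\,D^{-8}=\frac{n}{4D^6}.$$

Inequality (2) gives

$$\ln\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}\ge\Big(1-\frac\delta2\Big)(1+D^{-2})^{-16}\,\omega\ge\Big(1-\frac\delta2-\frac{16}{D^2}\Big)\omega.\tag{9}$$

We next show that the other cycles contribute little. A 4-cycle that is not a square gives an equation $agb=a'gb'$ with $a\ne a'$. For fixed $a,a',b,b'$, the solutions $g$, if any, form a coset of the centralizer of $a'^{-1}a$. This centralizer is a proper subgroup of the simple group $\Gamma$, so its index $j$ satisfies $j!\ge|\Gamma|$. There are thus only $o(n)$ such cycles as $q\to\infty$. We keep only those $q$ large enough that their total weight is at most $D^{-2}\omega$.

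All remaining cycles have length at least eight. Their total weight is at most $\sum_{\ell\ge8}n\kappa^\ell/\ell\le D^{-2}\omega$. Hence

$$\ln\operatorname{perm}(\Theta)\le\sum_Cw(C)\le(1+2D^{-2})\,\omega.\tag{10}$$

Since $18D^{-2}\le\delta/2$, inequalities (9) and (10) give

$$\ln\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}\ge(1-\delta)\ln\operatorname{perm}(\Theta).$$

Together with (1), this proves property 3.

Applying (1) and (2) to $N_{\rm B}(\Theta)$ gives $\ln\operatorname{perm}(\Theta)\ge(1+D^{-2})^{-16}\omega\ge\omega/2$, which is property 2. The bounds on $\eta_J$ follow from properties 2 and 3 and from $\operatorname{perm}_{\rm B}(\Theta)\ge1$. ∎

*Remark.* On these matrices, width measures the size of the belief tables. Every arc and every vertex lies on a square, and the degrees are bounded. So for any $k$ variables there are $\Omega_\delta(k)$ disjoint squares, each of which changes at least one of those variables when inserted into the identity permutation. A cluster of $k$ variables therefore has $2^{\Omega_\delta(k)}$ valid assignments.

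## V. THE TRADE-OFF ON GRIDS

**Theorem 3.** *Fix $d\ge2$. Let $n=m^d$, and let $\Theta$ be the identity plus $1/(10d)$ times the adjacency matrix of the grid $[m]^d$. There are constants $c_d,C_d>0$ such that, for $9d\le k\le m^{d-1}/(4d)$,*

$$c_d\,k^{-2/(d-1)}\ \le\ \inf_{J\text{ of width}\,\le\,k}\eta_J(\Theta)\ \le\ C_d\,k^{-2/(d-1)}.$$

This matrix is $1/5$-dominant, so both parts of Theorem 1 apply.

### A. Proof of the upper bound

Put $L=\lfloor(k/(9d))^{1/(d-1)}\rfloor$. Cut the grid by coordinate hyperplanes at spacing $L$ into blocks of side at most $L$. Slice each block into layers perpendicular to the first axis.

Create one node per layer, and make it the home of the rows and columns of that layer. Its cluster contains their variables, together with all variables that join its block to another block. The width is at most $(4d+1)L^{d-1}+4dL^{d-1}\le k$.

Join consecutive layers of a block, using the intersection of their clusters as the separator. Join the first nodes of two adjacent blocks by one edge, whose separator consists of the variables between those blocks. Every variable then occupies a tree, so this is a cluster graph.

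If a cycle visits only blocks along one axis-parallel line, its image lies in a tree, and it is contractible. An essential cycle of length $\ell$ must therefore cross cutting hyperplanes in two directions. At most $d^2n(2\ell/L)^2$ vertices can lie on such a cycle. The cycles of length $\ell$ through any vertex have total weight at most $5^{-\ell}$. By (3),

$$\ln\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_J(\Theta)}\le\frac{4d^2n}{L^2}\sum_{\ell\ge2}\ell^2(4/5)^\ell=O_d\big(nk^{-2/(d-1)}\big).$$

### B. Proof of the lower bound

Let $J$ have width at most $k$, and put $L=\lceil(4dk)^{1/(d-1)}\rceil\le m$. Call a unit square of the grid *defective* if its four edges support an essential cycle, necessarily of length two or four. In a square that is not defective, the two directed two-step routes between opposite corners have homotopic images in $J$. Their lifts to $\hat G$ from a common start therefore have a common end.

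Consider a sub-box $B$ of side $L$ that contains $b$ defective squares. We bound $b$ by averaging over cones, as in [23]. For $x,y\in B$, let $P(x,y)$ be the shortest path that corrects the coordinates in the order $1,\dots,d$.

Fix a root $r\in B$ and an edge $\{y,y'\}$ in direction $i$, where $y$ is the endpoint nearer to $r$. The path $P(r,y)$, followed by $y\to y'$, is transformed into $P(r,y')$ by moving its last step backwards past all steps in directions $j>i$. This sweeps out a strip of unit squares.

A fixed square with directions $i<j$ lies in the strip for at most $L^{d+1}$ choices of root and edge. Indeed, it determines the direction and the first $j-1$ coordinates of the edge, and the last $d-j$ coordinates of the root. Hence there is a root $r$ for which at most $bL$ edges have a defective square in their strip.

Lift all paths $P(r,y)$ to $\hat G$ from one vertex over $r$, and call their endpoints $\hat y$. Apart from those at most $bL$ edges, each edge $\{y,y'\}$ of $B$ gives adjacent vertices $\hat y,\hat y'$. Apply Lemma 1 to $\{\hat y:y\in B\}$, and also delete one endpoint of each exceptional edge. We obtain at most $k+bL$ vertices of $B$ whose removal leaves components of size at most $L^d/2$.

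These vertices meet at least half of the $L^{2d}$ paths $P(x,y)$. Each vertex lies on at most $dL^{d+1}$ of the paths. Therefore

$$k+bL\ge\frac{L^{d-1}}{2d}.$$

Since $k\le L^{d-1}/(4d)$, it follows that $b\ge L^{d-2}/(4d)$.

The grid contains at least $n/(2L)^d$ disjoint boxes of side $L$. An essential cycle makes at most $2d$ unit squares defective. There are thus $\Omega_d(n/L^2)$ essential cycles of length at most four, each of weight at least $(10d)^{-4}$. Inequality (2) gives $\eta_J(\Theta)=\Omega_d(k^{-2/(d-1)})$. ∎
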